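# Distribution Equivalence Is Reward Shaping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which models of an environment have the correct return distribution, the property that lets one model serve every risk measure. For finite models with rational rewards and discount, we prove that two return distributions are equal exactly when the reward processes can be coupled so that one is a potential-based shaping of the other, with a potential taking finitely many values. The same holds for lower tails. Below a sharp threshold on the reward range no such shaping exists, and the return distribution determines the joint law of all the rewards. At discount $0.99$, this covers integer rewards from $0$ to $98$. In this regime we describe the equivalent models by linear equations and show that they support optimal history-dependent planning. For every rational discount, we decide equality of return distributions in time polynomial in the model size and the reward range.

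## 1 Introduction

A model-based agent plans in a model of its environment. Since it can rarely afford to model everything, decision-aware model learning asks it to keep only what its decisions require (Farahmand et al., 2017). For expected return this can be very little: it suffices to reproduce value functions (Grimm et al., 2020, 2021).

Kastner et al. (2023) showed that value functions are not enough for a risk-sensitive agent. They proposed *distribution equivalence*, under which a model reproduces return distributions, and proved that it suffices for planning over stationary policies with any risk measure. They regarded the condition as intractable and replaced it with the matching of a few statistics. Which models satisfy the condition was left undetermined.

One might expect many to do so, because the return compresses an infinite sequence into one number. With rewards in $\{0,1\}$ and discount $0.99$, every return in $(0,100)$ comes from a continuum of reward sequences (Erdős et al., 1990). A model seems free to move probability among these sequences. A risk-averse agent, who needs only the lower tail, seems freer still.

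We therefore ask: *how much can a finite model change while keeping the return distribution, or just its lower tail?* Our contributions are as follows.

- We prove that, for rational rewards and discount, the only freedom is reward shaping with a finite-valued potential (Section 3).
- We find the exact threshold below which this freedom disappears. We also give a criterion for real rewards that covers all rational and all transcendental discounts (Section 4).
- Below the threshold, we describe the models with the correct state-action return distributions by linear equations, and extend the planning guarantee to history-dependent policies (Section 5).
- We obtain a convex quadratic loss for these models, and an exact test for equality of return distributions (Section 6).

All proofs are in Appendix A.

### Notation

We write $f_\#\nu$ for a pushforward, $*$ for convolution, $\delta_z$ for a point mass and $W_1$ for the Wasserstein distance. A signed measure *vanishes on* a set if its restriction to that set is zero. For a sequence $r$, we write $r_{<k}$ for its first $k$ entries and $r_{\ge k}$ for the rest. For a finite word $w$, the cylinder $[w]$ is the set of sequences beginning with $w$.

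## 2 Background

Fix a discount $\gamma\in(0,1)$ and a finite reward set $R\subset\mathbb R$. The return of $r\in R^{\mathbb N}$ is $G(r)=\sum_{t\ge0}\gamma^tr_t$.

### 2.1 Models and the distribution equivalence principle

A model $m$ on finite sets $\mathcal X$ of states and $\mathcal A$ of actions gives a joint law $m(r,y\mid x,a)$ of the reward and the next state. For the true model $m^*$ and a stationary policy $\pi$, define the matrices
$$P^a_r(x,y)=m^*(r,y\mid x,a),\qquad P^\pi_r(x,y)=\sum_a\pi(a\mid x)P^a_r(x,y).$$
For a word $w$ of length $k$, put $P^\pi_w=P^\pi_{w_0}\cdots P^\pi_{w_{k-1}}$. A tilde marks the same objects in another model $\tilde m$. A model with a fixed policy and initial distribution is a *Markov reward chain*.

Let $\mu^\pi(x)$ be the law of the reward sequence from $x$, which we call its *reward law*. Thus $\mu^\pi(x)[w]=(P^\pi_w\mathbf 1)(x)$. The return distribution is $\eta^\pi(x)=G_\#\mu^\pi(x)$ (Bellemare et al., 2023). Kastner et al. (2023) call $\tilde m$ *proper distribution equivalent* for a set $\Pi$ of policies if $\tilde\eta^\pi=\eta^\pi$ for every $\pi\in\Pi$.

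A risk measure is a function of the return distribution. An example is $\mathrm{CVaR}_\tau(\eta)=\tau^{-1}\int_0^\tau F_\eta^{-1}(u)\,du$, where $F_\eta^{-1}$ is the quantile function.

### 2.2 Reward laws of finite rank

For a finite signed measure $\mu$ on $R^{\mathbb N}$ and a word $w$, the *residual* $\mu_w$ is given by $\mu_w(S)=\mu(\{wr:r\in S\})$.

**Definition 2.1.** The *rank* of $\mu$ is the dimension of the span of its residuals.

A chain with $n$ states has a reward law of rank at most $n$, since every residual is a combination of the laws $\mu^\pi(y)$. Finite latent-state models under finite-memory policies also have finite rank. Transition probabilities may be arbitrary real numbers.

Equality of such laws is classical (Blackwell and Koopmans, 1957; Schützenberger, 1961; Tzeng, 1992), and underlies predictive state representations (Littman et al., 2001). Our problem is different because only the image under $G$ is given. Kiefer et al. (2013) test equality of distributions of *undiscounted* total reward. Bertrand et al. (2026) study the probability that a discounted return equals a given target. Other identification results use families of reward functions (Letcher et al., 2026; Batra, 2026) or of discounts (Tano et al., 2020). We use one reward function and one discount.

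### 2.3 Reward shaping

Potential-based shaping (Ng et al., 1999) replaces $r$ by
$$\tilde r_t=r_t+\gamma\Phi_{t+1}-\Phi_t. \tag{1}$$
If $\Phi_0=0$ and $\Phi$ is bounded, the added terms telescope and the return is unchanged. We allow $\Phi_t$ to depend on the trajectory.

Any two sequences with the same return satisfy (1) for some bounded real potential, so that fact alone says nothing. What matters is which values the potential takes.

## 3 The shaping theorem

Consider two chains at $\gamma=1/2$. The first pays independent fair bits. The second pays zero at even times and an independent uniform element of $\{0,1,2,3\}$ at odd times. Both returns are uniform on $[0,2]$. The second chain postpones every other payment and pays it with interest, $\tilde r_{2t+1}=2r_{2t}+r_{2t+1}$. This is a shaping with potential in $\{0,-2\}$.

Our main result is that every equality of return distributions has an explanation of this kind. Rational rewards can be made nonnegative integers by a common affine change, so we state it for integers.

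**Theorem 3.1.** Let $\gamma=p/q$ in lowest terms, let $R=\{0,\dots,B\}$, and put $H=B/(1-\gamma)$. Let $\mu,\tilde\mu$ be reward laws of finite rank, and let $T\in\mathbb R\cup\{\infty\}$. The following are equivalent.

1. The return distributions $G_\#\mu$ and $G_\#\tilde\mu$ agree on $(-\infty,T)$.
2. The restrictions of $\mu$ and $\tilde\mu$ to $\{G<T\}$ have a coupling under which (1) holds almost everywhere, with $\Phi_0=0$ and
$$\Phi_t\in q\mathbb Z\cap[-H,H]\qquad\text{for all }t.$$

Taking $T=\infty$ characterizes equality of return distributions. The two laws need not come from the same state space, and the set of possible potentials does not depend on their ranks.

The idea of the proof is to condition on the first $k$ rewards. This writes the difference of the rescaled return distributions as a sum of translates of measures from one finite-dimensional space. We show that such translates can cancel only across a fixed finite set of distances, however large $k$ is. A non-integer potential acquires an ever larger denominator, which eventually puts it beyond the reach of these cancellations.

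**Remark 3.2.** Finite rank is needed for both laws. Take $\gamma=0.99$, draw independent fair bits, and replace them by the greedy $\{0,1\}$-expansion of their return. The return is unchanged. The reward law changes, because a greedy expansion never begins with $011$. By Corollary 4.1 below, the new law has infinite rank.

## 4 When returns determine rewards

A nonzero potential in $q\mathbb Z$ forces a large change in some reward. If the reward range is too small to allow this, the potential must vanish.

**Corollary 4.1.** In Theorem 3.1, suppose that
$$B<\max\{p,\,q-p\}. \tag{2}$$
Then the return distributions agree on $(-\infty,T)$ if and only if $\mu=\tilde\mu$ on $\{G<T\}$. In particular, the return distribution determines the reward law. If (2) fails, two deterministic finite chains have equal returns and different reward laws.

For $\gamma=0.99$, condition (2) is $B\le98$. It holds, after a shift, for rewards in $\{-1,0,1\}$.

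Under (2), proper distribution equivalence for any $\Pi$ means exactly that $\tilde\mu^\pi=\mu^\pi$ for all $\pi\in\Pi$. An equivalent model is then also correct for every other discount, every finite horizon and every path-dependent quantity, such as maximum drawdown. A chain matching the return distribution of $\mu$ needs at least $\operatorname{rank}(\mu)$ states.

A risk-averse agent might hope to do with less by modelling only the worst outcomes. In a recurrent environment, those outcomes already determine the long-run behaviour.

**Corollary 4.2.** Assume (2). Consider two irreducible finite Markov reward chains with arbitrary initial distributions. Suppose that, for some $\tau_0\in(0,1]$, their returns have the same $\mathrm{CVaR}_\tau$ for all $\tau\in(0,\tau_0]$, and that this common value is not constant in $\tau$. Then the chains have the same stationary reward law.

We next allow real rewards and irrational discounts. Call $(\gamma,R)$ *rigid* if $G_\#\sigma=0$ implies $\sigma=0$ for every signed measure $\sigma$ of finite rank. The following result shows that rigidity can be checked on deterministic chains alone.

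**Theorem 4.3.** Let $R\subset\mathbb R$ be finite. Let $\gamma$ be transcendental, or algebraic with no Galois conjugate of modulus one. The following are equivalent.

1. The pair $(\gamma,R)$ is rigid.
2. Finite Markov reward chains with rewards in $R$ and equal return distributions have equal reward laws.
3. Distinct eventually periodic sequences in $R^{\mathbb N}$ have distinct returns.

Every rational discount meets the hypothesis on $\gamma$. Hence (2) implies rigidity.

## 5 The class of distribution equivalent models

We now return to control. Write $\eta^\pi(x,a)$ for the return distribution obtained by taking $a$ and then following $\pi$.

Optimal risk-sensitive behaviour generally depends on past rewards (Bäuerle and Ott, 2011). A *reward-history policy* is a family $(\pi_w)$ of stationary policies indexed by words: after receiving rewards $w$, it acts according to $\pi_w$.

**Definition 5.1.** The *predictive space* $\mathcal V\subseteq\mathbb R^{\mathcal X}$ is the smallest subspace that contains $\mathbf 1$ and is closed under every matrix $P^\pi_r$ of the true model.

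This space does not depend on $\gamma$. To compute it, it suffices to use one deterministic policy and its modifications at single states, since their matrices span all the $P^\pi_r$. Closing under these matrices stabilizes within $|\mathcal X|$ rounds, so a basis can be found in polynomial time for rational data.

**Theorem 5.2.** Let $(\gamma,R)$ be rigid, and let $m^*$ and $\tilde m$ have rewards in $R$. The following are equivalent.

1. We have $\tilde\eta^\pi(x,a)=\eta^\pi(x,a)$ for all $x,a$ and all stationary $\pi$.
2. We have $\tilde P^a_rf=P^a_rf$ for all $a,r$ and all $f\in\mathcal V$.
3. Every reward-history policy has the same reward law in both models, from every state.

If these hold, then for any initial state and any risk measure, the two models have the same optimal value over all history-dependent policies. A reward-history policy that is $\varepsilon$-optimal in $\tilde m$ is $\varepsilon$-optimal in $m^*$.

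Thus an infinite family of conditions on distributions defines a polytope of models. Appendix B shows that both rigidity and the conditioning on the first action are needed.

**Remark 5.3.** Suppose that at least two return distributions are achievable from every state. Then these conditions are also necessary for optimal policies to transfer under all risk measures. Indeed, suppose a policy has true return distribution $\eta$ and a different one in the model. It is optimal in the model for the risk measure $\rho(\nu)=-\mathbb 1\{\nu=\eta\}$, but not optimal in the environment.

## 6 Learning and testing distribution equivalent models

Theorem 5.2 gives a loss that involves no representation or projection of return distributions. For an orthonormal basis $\psi_1,\dots,\psi_d$ of $\mathcal V$, define
$$\mathcal L(\tilde m)=\sum_{a,r,i}\big\|(\tilde P^a_r-P^a_r)\psi_i\big\|_2^2 .$$
This is a convex quadratic function of $\tilde m$. Let $D_{\rm stat}$ be the supremum of $W_1(\tilde\eta^\pi(x,a),\eta^\pi(x,a))$ over $x,a$ and stationary $\pi$. Let $D_{\rm hist}$ be the corresponding supremum over initial states and reward-history policies.

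**Proposition 6.1.** Under the hypotheses of Theorem 5.2, there is $c>0$, independent of $\tilde m$, such that
$$c\sqrt{\mathcal L(\tilde m)}\;\le\; D_{\rm stat}\;\le\; D_{\rm hist}\;\le\;\frac{\sqrt{|\mathcal X||R|}\,\max_{r\in R}|r|}{(1-\gamma)^2}\sqrt{\mathcal L(\tilde m)} .$$

When shaping is possible, comparing reward laws no longer decides whether return distributions are equal. Theorem 3.1 still gives an exact test, because an integer potential commutes with rounding the remaining return down to an integer.

**Theorem 6.2.** Given a rational discount and two finite Markov reward chains with rational probabilities and rewards in $\{0,\dots,B\}$, one can decide whether their return distributions are equal in deterministic time polynomial in $B$ and the bit length of the input.

## 7 Conclusion

For finite models with rational rewards and discount, we showed that preserving a return distribution, or a lower tail of it, amounts to shaping rewards with a finite-valued potential. With small integer rewards and a discount near one, no shaping is possible. Exact distribution equivalence then saves nothing over predicting the whole reward process. The same rigidity makes the principle tractable: its state-action form reduces to linear equations and supports history-dependent planning for every risk measure.

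## A Proofs

### A.1 Cancellation among translates

For $\Gamma=\mathbb Q$ or $\mathbb R$, let $\mathbb A_\Gamma$ be the ring of finitely supported real signed measures on $\Gamma$, under convolution. If $e\in\mathbb A_\Gamma$ and the compactly supported signed measure $X$ are both nonzero, then $e*X\ne0$ and
$$\min\operatorname{supp}(e*X)=\min\operatorname{supp}e+\min\operatorname{supp}X. \tag{3}$$
Indeed, only the leftmost atom of $e$ contributes near this point. In particular, $\mathbb A_\Gamma$ has no zero divisors.

The first lemma limits how far cancellation can extend, uniformly in the denominators of the translations. Decomposing along the cosets of a lattice is a standard device for shift-invariant spaces (see de Boor et al., 1994).

**Lemma A.1.** Let $b_1,\dots,b_d$ be finite signed measures on $[0,H]$ that are linearly independent over $\mathbb A_{\mathbb Q}$. If $a_j\in\mathbb A_{\mathbb Q}$ and $X=\sum_ja_j*b_j$ vanishes on $(-\infty,T)$, then each $a_j$ vanishes on $(-\infty,T-dH-1)$.

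*Proof.* Choose a positive integer $M$ such that every $a_j$ is supported on $M^{-1}\mathbb Z$. Define a finite measure on $[0,1/M)$ by
$$\kappa(S)=\sum_{j}\sum_{n\in\mathbb Z}|b_j|(S+n/M).$$
Let $b_{j,n}$ be the density of $S\mapsto b_j(S+n/M)$ with respect to $\kappa$, and put
$$B_j(s,z)=\sum_{0\le n\le HM}b_{j,n}(s)z^n,\qquad A_j(z)=\sum_na_j(\{n/M\})z^n .$$
The density of $S\mapsto X(S+n/M)$ is the coefficient of $z^n$ in $Y(s,z)=\sum_jA_j(z)B_j(s,z)$. It is zero almost everywhere whenever $n+1\le TM$. Write $\operatorname{ord}$ for the lowest exponent of a Laurent polynomial, with $\operatorname{ord}0=\infty$. Then $\operatorname{ord}Y(s,\cdot)>TM-1$ for all $s$ in a set $S_0$ of full $\kappa$-measure.

The vectors $(B_j(s,z))_{j\le d}$, for $s\in S_0$, span $\mathbb R(z)^d$. Otherwise, after clearing denominators, there would be polynomials $C_j$, not all zero, with $\sum_jC_j(z)B_j(s,z)=0$ on $S_0$. By the same density formula, the corresponding measures $c_j\in\mathbb A_{\mathbb Q}$ would satisfy $\sum_jc_j*b_j=0$, contradicting independence.

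We can therefore choose $s_1,\dots,s_d\in S_0$ with $\Delta(z)=\det(B_j(s_i,z))\ne0$. This polynomial has degree at most $dHM$. By Cramer's rule, $\Delta A_j$ is a combination of the $Y(s_i,\cdot)$ with polynomial coefficients. Hence $\operatorname{ord}A_j>TM-1-dHM$, and dividing by $M$ proves the claim. ∎

**Lemma A.2 (splitting).** Let $U$ be a finite-dimensional space of finite signed measures on $[0,H]$, and let $\Gamma=\mathbb Q$ or $\mathbb R$. There are a finite set $E\subset\Gamma$ and a constant $C>0$ with the following property. Consider finite sums
$$X=\sum_{i\in I}\delta_{\lambda_i}*\nu_i,\qquad X_J=\sum_{i\in J}\delta_{\lambda_i}*\nu_i,$$
where $\lambda_i\in\Gamma$, $\nu_i\in U$ and $J\subseteq I$. Suppose that $\lambda_i-\lambda_{i'}\notin E$ whenever $i\in J$ and $i'\notin J$.

(a) If $X=0$, then $X_J=0$.

(b) If $\Gamma=\mathbb Q$ and $X$ vanishes on $(-\infty,T)$, then $X_J$ vanishes on $(-\infty,T-C)$.

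*Proof.* Assume $U\ne\{0\}$. Choose a maximal family $b_1,\dots,b_d\in U$ that is independent over $\mathbb A_\Gamma$. Necessarily $d\le\dim U$.

By maximality, for each member $\nu$ of a real basis of $U$ there is a nonzero $e_\nu\in\mathbb A_\Gamma$ with $e_\nu*\nu\in\sum_j\mathbb A_\Gamma*b_j$. Let $e$ be the product of the $e_\nu$, translated so that $\min\operatorname{supp}e=0$. Extending from the basis, we obtain real-linear maps $u_j:U\to\mathbb A_\Gamma$ such that
$$e*\nu=\sum_ju_j(\nu)*b_j\qquad(\nu\in U).$$
All the $u_j(\nu)$ are supported on one finite set $F\subset\Gamma$. Put $E=F-F$ and $C=dH+1$.

Let $a_j=\sum_{i\in I}\delta_{\lambda_i}*u_j(\nu_i)$, and let $a_j^J$ be the same sum over $J$. Then
$$e*X=\sum_ja_j*b_j,\qquad e*X_J=\sum_ja_j^J*b_j .$$
The sets $\bigcup_{i\in J}(\lambda_i+F)$ and $\bigcup_{i\notin J}(\lambda_i+F)$ are disjoint. Thus $a_j^J$ is the restriction of $a_j$ to the first of them.

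In case (a), independence gives $a_j=0$. So $e*X_J=0$, and $X_J=0$ by (3).

In case (b), $e*X$ vanishes on $(-\infty,T)$. By Lemma A.1, every $a_j$, and hence every $a_j^J$, vanishes on $(-\infty,T-C)$. Since the $b_j$ are supported on $[0,H]$, so does $e*X_J$. By (3), so does $X_J$. ∎

### A.2 Section 3 Proofs

For a word $w$ of length $k$, put $\lambda(w)=\sum_{t<k}\gamma^{t-k}w_t$. Then $\gamma^{-k}G(r)=\lambda(r_{<k})+G(r_{\ge k})$. Consequently, for a signed measure $\sigma$ and any $J\subseteq R^k$,
$$(\gamma^{-k}G)_\#\big(\sigma|_{\{r_{<k}\in J\}}\big)=\sum_{w\in J}\delta_{\lambda(w)}*G_\#\sigma_w. \tag{4}$$

For two sequences or words, define $\Phi_t=\lambda(\tilde r_{<t})-\lambda(r_{<t})$. This is the unique solution of (1) with $\Phi_0=0$. For two sequences with equal returns,
$$\Phi_t=G(r_{\ge t})-G(\tilde r_{\ge t}). \tag{5}$$

The next observation is familiar from numeration in rational bases (Akiyama et al., 2008).

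**Lemma A.3.** Let $\gamma=p/q$ in lowest terms, and let rewards be integers. If $\Phi_t\notin\mathbb Z$ and $k\ge t$, then the reduced denominator of $\Phi_k$ is at least $2^{k-t+1}$.

*Proof.* The recursion is $\Phi_{t+1}=(q/p)(\Phi_t+\tilde r_t-r_t)$. Any prime $\ell$ dividing the denominator of $\Phi_t$ therefore divides $p$, and so does not divide $q$. Adding an integer preserves the power of $\ell$ in the denominator. Multiplying by $q/p$ then increases that power by at least one. ∎

*Proof of Theorem 3.1.* Under statement 2 the coupled returns are equal, by telescoping. This gives statement 1.

Now assume statement 1. Returns lie in $[0,H]$, so we may take $T$ finite. Let $\sigma=\mu-\tilde\mu$, and let $U$ be the span of the measures $G_\#\sigma_w$. This space is finite-dimensional. Take $E$ and $C$ from Lemma A.2 with $\Gamma=\mathbb Q$, and choose a positive integer $N$ with $E\subset N^{-1}\mathbb Z$.

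Fix $k$, and group the words of length $k$ by the class of $\lambda(w)$ modulo $N^{-1}\mathbb Z$. For words in different groups, the difference of their values of $\lambda$ is not in $E$. With $J=R^k$, the measure (4) vanishes on $(-\infty,\gamma^{-k}T)$. By Lemma A.2(b), with $J$ equal to any one group it vanishes on $(-\infty,\gamma^{-k}T-C)$.

Put $T_k=T-C\gamma^k$. We have shown that the map
$$r\longmapsto\big(G(r),\ \lambda(r_{<k})\bmod N^{-1}\mathbb Z\big)$$
sends the restrictions of $\mu$ and $\tilde\mu$ to $\{G<T_k\}$ to the same measure. Couple these restrictions conditionally independently given the value of this map, and call the coupling $Q_k$. Under $Q_k$, the returns are equal and $\Phi_k\in N^{-1}\mathbb Z$. By Lemma A.3, $\Phi_t\in\mathbb Z$ for every $t\le k-\log_2N$.

The space $R^{\mathbb N}\times R^{\mathbb N}$ is compact and metrizable, so a subsequence of $(Q_k)$ converges weakly to some $Q$. Since $T_k\uparrow T$, the marginals of $Q$ are the restrictions of $\mu$ and $\tilde\mu$ to $\{G<T\}$. The set $\{G(r)=G(\tilde r)\}$ and each set $\{\Phi_t\in\mathbb Z\}$ are closed, and each carries $Q_k$ for all large $k$. Hence they all carry $Q$.

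Under $Q$, equation (5) gives $|\Phi_t|\le H$. Finally, $p\Phi_{t+1}=q(\Phi_t+\tilde r_t-r_t)$ shows that $q$ divides $\Phi_{t+1}$. ∎

### A.3 Section 4 Proofs

*Proof of Corollary 4.1.* In the coupling of Theorem 3.1, write $\Phi_t=qj_t$. The integers $j_t$ are bounded, $j_0=0$, and
$$\tilde r_t-r_t=pj_{t+1}-qj_t .$$
Suppose that some $j_t$ is nonzero. At the first $t$ with $j_{t+1}\ne0$, we get $|\tilde r_t-r_t|\ge p$. At a $t$ maximizing $|j_t|$, we get $|\tilde r_t-r_t|\ge q-p$. Together these contradict (2). Thus $r=\tilde r$ almost everywhere, and the restrictions agree. The converse is immediate.

If (2) fails, the sequences $(p,0,0,\dots)$ and $(0,q-p,q-p,\dots)$ lie in $R^{\mathbb N}$. Both have return $p$. ∎

*Proof of Corollary 4.2.* The function $\tau\mapsto\tau\,\mathrm{CVaR}_\tau$ is the integral of the left-continuous quantile function. So the two quantile functions agree on $(0,\tau_0]$. Let $T$ be their value at $\tau_0$. Then the return distributions agree on $(-\infty,T)$, and nonconstancy gives this interval positive mass.

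The open set $\{G<T\}$ is a countable union of cylinders, so it contains a cylinder $[w]$ of positive probability. Corollary 4.1 gives $\mu_w=\tilde\mu_w$. After normalization, these are the reward laws of the two chains from certain initial distributions. In an irreducible finite chain, the time averages of the state distribution converge to the stationary distribution. Averaging the time shifts of the common reward law therefore shows that the stationary reward laws agree. ∎

For Theorem 4.3 we need to bound the intermediate potentials. The argument adapts the usual proof that carry automata are finite (Frougny, 1992; Frougny and Pelantová, 2018).

**Lemma A.4.** Let $\gamma$ be as in Theorem 4.3, and let $D,E\subset\mathbb R$ be finite. There is a finite set containing every term of every sequence $\Phi_0,\dots,\Phi_k$, of any length, that satisfies
$$\Phi_0=0,\qquad d_t:=\gamma\Phi_{t+1}-\Phi_t\in D,\qquad \Phi_k\in E .$$

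*Proof.* Take coordinates in a basis of the $\mathbb Q(\gamma)$-span of $D\cup E$. Each coordinate satisfies a recursion of the same form, so we may assume $D,E\subset\mathbb Q(\gamma)$. We may also multiply everything by a nonzero constant. Solving from either end gives
$$\Phi_j=\sum_{t<j}\gamma^{t-j}d_t=\gamma^{k-j}\Phi_k-\sum_{t=j}^{k-1}\gamma^{t-j}d_t. \tag{6}$$

Suppose $\gamma$ is transcendental. Scale so that the elements of $D\cup E$ are integer polynomials in $\gamma$, say of degree at most $b$ and with coefficients bounded by $c$ in absolute value. The first expression in (6) is an integer Laurent polynomial of degree less than $b$, with coefficients bounded by $(b+1)c$. The second has no negative powers. This leaves finitely many values.

Suppose $\gamma$ is algebraic. Scale so that $D\cup E$ consists of algebraic integers. For each absolute value $|\cdot|_v$ of $\mathbb Q(\gamma)$, use the first expression if $|\gamma|_v\ge1$ and the second otherwise.

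For non-archimedean $v$, the ultrametric inequality gives $|\Phi_j|_v\le1$. Thus $\Phi_j$ is an algebraic integer. For archimedean $v$ we have $|\gamma|_v\ne1$, so a geometric series bounds $|\Phi_j|_v$ independently of the sequence. A number field has only finitely many algebraic integers whose conjugates all obey a fixed bound. ∎

*Proof of Theorem 4.3.* Statement 1 implies statement 2 by taking the difference of the reward laws. Statement 2 implies statement 3 because a deterministic finite chain generates each eventually periodic sequence.

Now suppose that statement 1 fails. Shift the rewards to be nonnegative, and take $\sigma\ne0$ of finite rank with $G_\#\sigma=0$. Some cylinder has nonzero mass, so $G_\#\sigma_w\ne0$ for some $w$. Take a shortest such word. It is nonempty, so write it as $va$ with $a\in R$. Replacing $\sigma$ by $\sigma_v$, we have
$$G_\#\sigma=0,\qquad G_\#\sigma_a\ne0 .$$

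Apply Lemma A.2 with $\Gamma=\mathbb R$ to the span of the measures $G_\#\sigma_w$. For every $k\ge1$, the measure (4) is zero for $J=R^k$. When $J$ is the set of words beginning with $a$, it is an invertible affine image of $G_\#\sigma_a$, and so is nonzero. By Lemma A.2(a), there are words $w,\tilde w$ of length $k$ with different first letters and $\lambda(\tilde w)-\lambda(w)\in E$.

By Lemma A.4 with $D=R-R$, the potentials of these pairs lie in one finite set. For large $k$ there are therefore indices $1\le i<j\le k$ with $\Phi_i=\Phi_j$. In both words, keep the first $i$ letters and then repeat the letters in positions $i,\dots,j-1$ forever. The resulting sequences are eventually periodic and have different first letters. Their potential is bounded, so their returns are equal. Thus statement 3 fails. ∎

### A.4 Section 5 Proofs

The predictive space is generated by products that may change policy at every step. We first show that products using a single policy suffice.

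**Lemma A.5.** The space $\mathcal V$ is spanned by the vectors $P^\pi_w\mathbf 1$, over stationary policies $\pi$ and words $w$.

*Proof.* Let $\mathcal V_0$ be this span, so that $\mathbf 1\in\mathcal V_0\subseteq\mathcal V$. It is enough to show that if a row vector $\alpha$ annihilates $\mathcal V_0$, then so does $\alpha P^{\pi'}_r$, for all $\pi'$ and $r$.

Fix $\pi$ and $\pi'$. For a state $x$ and a nonempty word $rv$, put
$$\Delta_x(rv)=\big((P^{\pi'}_r-P^\pi_r)P^\pi_v\mathbf 1\big)(x).$$
Suppose $\alpha(x)\ne0$. Let $\pi''$ equal $\pi'$ at $x$ and $\pi$ elsewhere. Telescoping the product gives, for each nonempty word $w$,
$$0=\alpha(P^{\pi''}_w-P^\pi_w)\mathbf 1=\sum_{w=urv}(\alpha P^{\pi''}_u)(x)\,\Delta_x(rv).$$
The term with $u$ empty is $\alpha(x)\Delta_x(w)$, and all the other terms involve shorter words. By induction on length, $\Delta_x=0$. Hence
$$\alpha P^{\pi'}_rP^\pi_v\mathbf 1=\alpha P^\pi_{rv}\mathbf 1+\sum_x\alpha(x)\Delta_x(rv)=0 .$$
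This holds for all $\pi$ and $v$, as required. ∎

*Proof of Theorem 5.2.* Assume statement 1. The reward laws from $(x,a)$ have finite rank, so rigidity gives
$$\tilde P^a_r\tilde P^\pi_w\mathbf 1=P^a_rP^\pi_w\mathbf 1$$
for all $a,r,\pi,w$. Averaging over the first action shows that $\tilde P^\pi_w\mathbf 1=P^\pi_w\mathbf 1$ for all $w$. Therefore $(\tilde P^a_r-P^a_r)P^\pi_w\mathbf 1=0$, and Lemma A.5 gives statement 2.

Assume statement 2. Under a reward-history policy, the probabilities of $[w]$ from the different initial states form the vector
$$P^{\pi_\emptyset}_{w_0}P^{\pi_{w_{<1}}}_{w_1}\cdots P^{\pi_{w_{<k-1}}}_{w_{k-1}}\mathbf 1 .$$
Each factor acts on an element of $\mathcal V$, where it agrees with its counterpart in $\tilde m$. This gives statement 3. Statement 3 implies statement 1, because taking $a$ and then following $\pi$ is a reward-history policy.

For the planning claim we use the argument of Derman and Strauch (1966). In either model, fix an initial state and a history-dependent policy. For a word $w$ of length $t$, define
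$$\pi_w(a\mid y)=\mathbb P(A_t=a\mid X_t=y,\ r_{<t}=w),$$
with an arbitrary choice on null events. Induction on $t$ shows that this reward-history policy gives $(r_{<t},X_t)$ the same law as the original policy. Reward-history policies thus achieve every achievable return distribution in each model. By statement 3, each of them has the same risk value in both models. ∎

### A.5 Section 6 Proofs

*Proof of Proposition 6.1.* The middle inequality is immediate.

For the lower bound, consider families $\xi=(\xi_r)_{r\in R}$ of row vectors with $\sum_{r,y}\xi_r(y)=0$. Put $h_r(z)=r+\gamma z$, and define the seminorm
$$\|\xi\|=\sup_\pi\ \sup_{f\text{ 1-Lipschitz}}\ \sum_{r,y}\xi_r(y)\int f\circ h_r\,d\eta^\pi(y).$$
If $\|\xi\|=0$, then for each $\pi$ the finite-rank measure $\sum_{r,y}\xi_r(y)\,\delta_r\otimes\mu^\pi(y)$ has zero image under $G$. By rigidity it is zero. By Lemma A.5, each $\xi_r$ then annihilates $\mathcal V$. Equivalence of norms on the finite-dimensional quotient by the kernel of $\|\cdot\|$ gives a constant $C$ with
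$$\sum_{r,i}(\xi_r\psi_i)^2\le C\|\xi\|^2 .$$
Take $\xi_r=(P^a_r-\tilde P^a_r)(x,\cdot)$. The distributional Bellman equations give
$$\sum_{r,y}\xi_r(y)(h_r)_\#\eta^\pi(y)=\eta^\pi(x,a)-\tilde\eta^\pi(x,a)+\sum_{r,y}\tilde P^a_r(x,y)(h_r)_\#\big(\tilde\eta^\pi(y)-\eta^\pi(y)\big).$$
Thus $\|\xi\|\le(1+\gamma)D_{\rm stat}$. Summing over $x$ and $a$ proves the lower bound.

For the upper bound, fix an initial state, a reward-history policy and a 1-Lipschitz function $f$. Let $V_t$ be the expectation of $f(G)$ when the first $t$ steps use $\tilde m$ and the rest use $m^*$. Then $V_0$ is the true expectation, and $V_t$ converges to the expectation in $\tilde m$.

For a word $w$ of length $t$, let $g_{w,r}(y)$ be the expectation of $f(G)-f(\gamma^t\lambda(w))$ when continuing in $m^*$ from $y$ after rewards $wr$. This function is a limit of linear combinations of cylinder-probability vectors, so it lies in $\mathcal V$. It is bounded by $\gamma^t\max_{r\in R}|r|/(1-\gamma)$. Both kernels have total mass one, so $V_{t+1}-V_t$ is an average of quantities
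$$\sum_r\big((\tilde P^a_r-P^a_r)g_{w,r}\big)(x).$$
Expand $g_{w,r}$ in the basis $(\psi_i)$ and apply Cauchy–Schwarz. Each such quantity is at most $\sqrt{|\mathcal X||R|\mathcal L(\tilde m)}\,\gamma^t\max_{r\in R}|r|/(1-\gamma)$ in absolute value. Summing over $t$ completes the proof. ∎

*Proof of Theorem 6.2.* Form the disjoint union of the chains, with $n$ states and matrices $P_r$. Let $\alpha$ be the difference of the initial distributions, and write $\gamma=p/q$ in lowest terms.

If (2) holds, Corollary 4.1 reduces the question to whether $\alpha P_w\mathbf 1=0$ for all $w$. This is decided in polynomial time by closing the span of $\mathbf 1$ under the $P_r$, as in Tzeng (1992). Otherwise $q\le2B$, and so $H=B/(1-\gamma)\le2B^2$. It remains to give a test that is polynomial in $H$ and the input length.

*A certificate for equality.* For an array $u(x,j)$ with $0\le j\le\lfloor H\rfloor$, define
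$$Y_k(u)=\sum_{w\in R^k}\sum_{x,j}(\alpha P_w)(x)\,u(x,j)\,\delta_{\lambda(w)+j}.$$
We claim that the return distributions are equal if and only if some real array $u$ satisfies
$$\sum_ju(x,j)=1\ \text{ for all }x,\qquad Y_k(u)=0\ \text{ for all }k\ge0. \tag{7}$$

If they are equal, let $u(x,\cdot)$ be the law of $\lfloor G\rfloor$ from $x$. By the Markov property, $Y_k(u)$ is the difference of the two laws of $\lambda(r_{<k})+\lfloor G(r_{\ge k})\rfloor$. Under the coupling of Theorem 3.1 these variables coincide, by (5) and because $\Phi_k$ is an integer. Thus (7) holds.

Conversely, assume (7), and let $f$ be Lipschitz. The row-sum condition gives
$$0=\int f(\gamma^kz)\,Y_k(u)(dz)=\sum_{w\in R^k}(\alpha P_w\mathbf 1)\,f(\gamma^k\lambda(w))+O(\gamma^k).$$
As $k\to\infty$, the right side converges to the difference of the two expectations of $f(G)$. This proves the claim.

*Finding a certificate.* For integers $|c|\le H$, put
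$$v_k(x,x',c)=\sum_{\substack{w,w'\in R^k\\ \lambda(w')-\lambda(w)=c}}(\alpha P_w)(x)\,(\alpha P_{w'})(x').$$
If the potential of two words is an integer in $[-H,H]$, then so is the preceding potential. Its integrality follows from Lemma A.3, and its absolute value is at most $\gamma H+B=H$. Hence $v_{k+1}=v_kK$, where
$$K\big((x,x',c),(y,y',c')\big)=\sum_{r,r':\ \gamma c'=c+r'-r}P_r(x,y)P_{r'}(x',y').$$
This matrix has dimension $L=n^2(2\lfloor H\rfloor+1)$.

The sum of the squared masses of the atoms of $Y_k(u)$ is
$$S_k(u)=\sum_{x,x',j,j'}v_k(x,x',j-j')\,u(x,j)\,u(x',j').$$
For fixed $u$, the Cayley–Hamilton theorem gives this sequence a monic linear recurrence of order $L$. It therefore vanishes for all $k$ if and only if it vanishes for $k<L$.

Write $\sum_{k<L}S_k(u)=u^\top Mu$ with $M$ symmetric. The rational matrix $M$ is computable in polynomial time. Every $S_k$ is nonnegative, so $M$ is positive semidefinite, and the conditions $Y_k(u)=0$ are together equivalent to $Mu=0$. Thus (7) is a rational linear system of polynomial size, which Gaussian elimination decides. ∎

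## B General classes of policies

The following examples show that two features of Theorem 5.2 cannot be dropped. In both, $o$ is absorbing, unspecified rewards are zero, and a move to one of two states is uniform.

**Example B.1 (the first action must be specified).** For $a\in\{0,1\}$, state $e_a$ pays $a$ and moves to $o$, and state $z_a$ moves to $e_a$ or $z_a$. At state $x$, action $a$ leads to $e_a$ or $z_a$ in $m^*$, and to $e_a$ or $x$ in $\tilde m$.

Under a stationary policy from $x$, both models reach $\{e_0,e_1\}$ at a geometric time. The state reached is $e_1$ with probability $\pi(1\mid x)$, independently of that time. So $\tilde\eta^\pi=\eta^\pi$ at every state, for every discount. Yet in $\tilde m$, playing $1$ once and $0$ thereafter gives return distribution $\frac12\delta_\gamma+\frac12\delta_0$. No policy achieves this in $m^*$.

**Example B.2 (rigidity is needed).** Let $\gamma=1/2$. At state $y$ the agent chooses reward $0$ or $2$ and moves to $o$. State $z$ pays $1$ and moves to $o$. For $i\in\{0,1\}$, state $y_i$ pays $i$ and moves to $y$. State $x$ moves to $y_0$ or $y_1$ in $m^*$, and to $y$ or $z$ in $\tilde m$.

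If a stationary policy chooses $2$ with probability $\theta$, the law of $2G$ from $x$ is $\frac12\big((1-\theta)\delta_0+\delta_1+\theta\delta_2\big)$ in both models. So statement 1 of Theorem 5.2 holds. In $m^*$, choosing $2$ exactly when the previous reward was $0$ makes the return constant. No policy does this in $\tilde m$.

## C Limitations and future work

Our classification concerns exact equality. Proposition 6.1 gives stability for a fixed environment, but recovering rewards from returns can be badly conditioned. Among the binary words of length $n$ followed by zeros, two have returns within $1/((1-\gamma)(2^n-1))$ of each other. Approximate equivalence may therefore allow far smaller models, and we do not determine how much smaller. The loss $\mathcal L$ also depends on the true model, and we give no sample complexity for estimating it.

Three further cases remain open here. Theorem 3.1 is proved only for rational rewards and discounts. Theorem 4.3 omits the algebraic discounts with a conjugate on the unit circle. The running time in Theorem 6.2 is polynomial in $B$, and we do not know whether it can be made polynomial in $\log B$.
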